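\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\Var}{Var}

\title{The range of minimax exponents for a randomly sampled regression model with self-similar long memory noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the slope of a linear regression whose errors are the increments of a noise between $N$ observed times. The noise is independent of the times and has the covariance of fractional Brownian motion with $1/2<H<1$. Least squares converges at rate $1/N$ for every such noise. We determine which powers $N^{-\gamma}$ can be the minimax rate in probability: exactly those with $\gamma\ge1$ for equally spaced times, $\gamma\ge H+1/2$ for uniform jitter, and $\gamma\ge2H$ for exponential renewal times. Each of them is realized by a self-similar noise with stationary, ergodic, sub-Gaussian increments, as close as we wish to fractional Brownian motion in mean square. For the two random schemes, this noise can be chosen so that least squares remains rate optimal at equally spaced times.
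\end{abstract}

\noindent\textbf{Key words}: fractional Brownian motion, long memory, minimax lower bound, random times, regression model, self-similar process.

\section{Introduction}

In finance, astronomy or signal transmission, the observer often does not control the times of the measurements, and the errors are often strongly dependent. Araya, Bahamonde, Ferm\'in, Roa and Torres \cite{source} proposed a simple model with both features,
\begin{equation}\label{model}
Y_i=a\tau_i+Z_{\tau_i}-Z_{\tau_{i-1}},\qquad i=1,\dots,N,
\end{equation}
where the times $0=\tau_0<\tau_1<\dots<\tau_N$ are observed and independent of $Z$. They proved that the least squares estimator of $a$ is strongly consistent when $Z$ is a fractional Brownian motion and the times are jittered or form a Poisson process. Their Remark 1 points out that the results carry over to other noises with the covariance
\begin{equation}\label{cov}
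\E[Z_tZ_u]=\tfrac12\left(|t|^{2H}+|u|^{2H}-|t-u|^{2H}\right),\qquad \tfrac12<H<1.
\end{equation}
We ask how much better than least squares one can do for the noises in this class.

The two sampling schemes were developed further in \cite{renewal} and \cite{jitter}. Roa et al.\ \cite{RTT} obtained a normal limit at rate $1/N$ for Brownian noise, and Bertin et al.\ \cite{BTV} allowed dependent gaps. These works concern least squares. For equally spaced data and polynomial trends, the best linear estimator gains only a constant factor, see Yajima \cite{yajima} and Dahlhaus \cite{dahlhaus}. K\"unsch et al.\ \cite{KBH} and Robinson and Hidalgo \cite{RH} showed that random regressors can remove the cost of long memory. The law of the noise can also matter. \v Coupek et al.\ \cite{CKM} proved that a drift can be estimated consistently on a bounded interval under Rosenblatt noise, which is impossible under fractional Brownian noise. We know of no earlier description of the possible rates, nor of a construction of self-similar noises with a prescribed rate.

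Our main result gives the possible power rates, in probability, for equally spaced, uniformly jittered and Poisson times. Elementary linear estimators attain $N^{-1}$, $N^{-H-1/2}$ and $N^{-2H}$ respectively, using only (\ref{cov}). We prove that there is no other restriction. These powers and all faster ones are exact minimax rates of self-similar noises that satisfy (\ref{cov}), have stationary ergodic increments, and are arbitrarily close to fractional Brownian motion. We also show that random times can beat equally spaced times by an arbitrarily large power of $N$.

For independent errors, a singularity in the density produces fast rates, see Ibragimov and Has'minskii \cite{IH}. For a self-similar noise the singularity has to be present at every scale and position, and the lower bound has to control all of them together. We build it by flattening a fractional Brownian path on rare intervals. Among $N$ windows of length about $1/N$, there is then one where the path is within $N^{-H-\beta}$ of a polynomial of low degree, for a parameter $\beta$ that we choose. The estimator finds such a window from the data.

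Several ingredients are known. Random wavelet expansions were used to construct self-similar fields by Chi \cite{chi}. The description of smoothness by Faber--Schauder coefficients is classical \cite{CKR,triebel}, as is the renewal structure of interval splitting \cite{BD}. Our estimator is related to the shortest gap rule of Chierichetti et al.\ \cite{CDKL} for independent Gaussian observations with unknown variances.

Section 2 presents the times, the noises and the estimators. Section 3 contains the theorems and their proofs. The auxiliary lemmas are proved in two appendices.

\section{Preliminaries}

We fix $H\in(1/2,1)$. A \emph{noise} is a centered continuous process with covariance (\ref{cov}), independent of the times. Positive constants $c,C$ may depend on $H$ and on fixed parameters, but not on $N$ or on any random quantity. Put $\Delta_i=\tau_i-\tau_{i-1}$. We consider three schemes, each with exactly $N$ observations.
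\begin{enumerate}
\item \textbf{Equal spacing (ES).} $\tau_i=i/N$.
\item \textbf{Jittered sampling (JS).} $\tau_i=i/N+\nu_i$ for $i\ge1$, with $\nu_i$ independent and uniform on $[-\frac1{2N},\frac1{2N}]$.
\item \textbf{Renewal process (RP).} The $\Delta_i$ are independent and exponential with mean $1/N$.
\end{enumerate}
The following quantities are attached to the schemes. In each row, $b_NN^{-\beta_*}=N^{-\gamma_*}$.
\[
\begin{array}{c|cccc}
 &\gamma_*&\beta_*&b_N&r\\ \hline
\text{ES}&1&2-H&N^{1-H}&2\\
\text{JS}&H+1/2&1/2&N^{-H}&3\\
\text{RP}&2H&H&N^{-H}&3
\end{array}
\]

For a given noise and scheme, estimators $a_N$ \emph{attain} the rate $N^{-\gamma}$ if $a_N-a=O_P(N^{-\gamma})$ uniformly in $a\in\R$. We call $N^{-\gamma}$ the \emph{minimax rate} if it is attained and
\begin{equation}\label{lower}
\lim_{t\downarrow0}\ \liminf_{N\to\infty}\ \inf_{a_N}\ \sup_{a\in\R}\ \P_a\big(|a_N-a|>tN^{-\gamma}\big)\ge\tfrac12 .
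\end{equation}
The infimum is over all measurable functions of $(\tau_i,Y_i)_{i\le N}$, which may use the law of the noise.

For the least squares estimator $\hat a_N=\sum\tau_iY_i/\sum\tau_i^2$, summation by parts gives
\begin{equation}\label{LS}
N(\hat a_N-a)=\frac{\tau_NZ_{\tau_N}-\sum_i\Delta_iZ_{\tau_{i-1}}}{N^{-1}\sum_i\tau_i^2}\ \xrightarrow{\ \P\ }\ 3\Big(Z_1-\int_0^1Z_t\,dt\Big)
\end{equation}
in all three schemes, because $\max_i|\tau_i-i/N|\to0$ in probability. The limit has variance $9/(2H+2)$ for every noise.

\medskip\noindent\textbf{Random cells.}
To \emph{cut an interval freely} means to split it at a uniform point of its middle third, and to repeat this independently in each piece forever. An independent uniform point of the interval falls in the left or the right piece with probability $1/2$. The relative length $\xi$ of that piece is independent of the side and has density $6x$ on $[1/3,2/3]$, and the point is again uniform in the piece.

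We extend this picture to the line. Let $(-\log L_n)_{n\in\mathbb Z}$ be the increasing points of a stationary renewal process with spacing law that of $-\log\xi$. Take closed intervals $Q_n$ of length $L_n$ with $\bigcap_nQ_n=\{0\}$, such that $Q_{n+1}$ is the left or the right end of $Q_n$ according to independent fair coins. Cut the closure of each $Q_n\setminus Q_{n+1}$ freely. All the intervals so obtained are called \emph{cells}, and $\D$ is their collection. Each cell $Q$ receives a uniform mark $U_Q\in(0,1)$ and a standard normal mark $g_Q$, all independent.

\begin{lem}\label{cells}
Almost surely $\bigcup_nQ_n=\R$. The law of the marked cells is invariant under translations and dilations, and ergodic under translations.
\end{lem}

The maximal cells of length at most $M$ form a partition $\mathcal P_M$ of $\R$, with lengths in $(M/3,M]$. Put $\rho_j=(2/3)^j$ for $j\in\mathbb Z$. The cells with $\rho_{j+1}<|Q|\le\rho_j$ form \emph{level} $j$. Cells in the same level have disjoint interiors.

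Let $m_Q$ be the point at which $Q$ is split. Let $\phi_Q$ be the tent function on $Q$ with value $1$ at $m_Q$, and let $\psi_Q$ be the parabola on $Q$ with maximum $1$ that vanishes at the endpoints. Both are zero outside $Q$ and are $4/|Q|$-Lipschitz. Let $c_Q(f)$ be the difference at $m_Q$ between $f$ and its chord over $Q$. This coefficient vanishes if $f$ is affine on $Q$, and $|c_Q(f)|$ is at most the oscillation of $f$ on $Q$. Also $c_Q(\phi_R)=\mathbf 1_{Q=R}$.

Let $B$ be a two-sided fractional Brownian motion with covariance (\ref{cov}), independent of the marked cells. The expansion
\begin{equation}\label{FS}
f(t)-f(u)=\sum_{Q\in\D}c_Q(f)\big(\phi_Q(t)-\phi_Q(u)\big)
\end{equation}
holds for bounded Lipschitz $f$, and in $L^2$ for $f=B$. Indeed, $\sum_{\delta<|Q|\le M}c_Q(f)\phi_Q$ is the difference of the piecewise linear interpolants of $f$ on $\mathcal P_\delta$ and $\mathcal P_M$. The first tends to $f$. The slopes of the second are $O(1/M)$, or $O(M^{H-1})$ in $L^2$ when $f=B$.

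\medskip\noindent\textbf{The noises.}
Fix $\beta>0$, $\varepsilon\in(0,1]$ and $\kappa\in[0,1]$, and write $s=1/\beta$. Define
\[
\sigma_Q=\min(1,U_Q/\varepsilon)^\beta,\qquad w_Q=\inf_{R\in\D,\ R\supseteq Q}\sigma_R\sqrt{|R|/|Q|}\ \le1 .
\]
Then $\P(\sigma_Q<x\mid\D)=\varepsilon x^s$ for $x\le1$. Summing over the ancestors of $Q$ gives
\begin{equation}\label{tail}
\P(w_Q<x\mid\D)\le C_\beta\,\varepsilon x^s,\qquad 0<x\le1.
\end{equation}
In particular all $w_Q$ are positive. We damp the expansion of $B$ by these weights and add small parabolas:
\begin{equation}\label{noise}
X_t=\sum_{Q\in\D}w_Q\Big[c_Q(B)\big(\phi_Q(t)-\phi_Q(0)\big)+\kappa|Q|^Hg_Q\big(\psi_Q(t)-\psi_Q(0)\big)\Big],\qquad Z=\frac{X}{\|X_1\|_2}.
\end{equation}
The times are independent of $B$ and of the marked cells. Let $\G$ be generated by $\D$, the marks $U_Q$ and the times. Given $\G$, the process $Z$ is centered Gaussian. We write $\P'$ and $\E'$ for conditioning on $\D$ and the times only.

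\begin{lem}\label{props}
The process $Z$ is well defined and has a continuous version, with the following properties.
\begin{enumerate}
\item[(a)] It is $H$-self-similar, has stationary ergodic increments, and satisfies (\ref{cov}). Its increments are sub-Gaussian: $\|Z_t-Z_u\|_q\le C\sqrt q\,|t-u|^H$ for all $q\ge2$.
\item[(b)] $\|(Z_t-Z_u)-(B_t-B_u)\|_2\le C_{H,\beta}(\sqrt\varepsilon+\kappa)|t-u|^H$.
\item[(c)] Let $\Lambda$ be a finite linear combination of increments and $f$ a bounded Lipschitz function, both $\G$-measurable. Then
\[
\Lambda(f)^2\le C\,\En(f)\Var(\Lambda(Z)\mid\G)\qquad\text{whenever}\qquad \En(f):=\sum_{Q\in\D}\frac{c_Q(f)^2}{w_Q^2|Q|^{2H}}<\infty.
\]
\end{enumerate}
\end{lem}

Lemmas \ref{cells} and \ref{props} are proved in Appendix \ref{appA}.

\medskip\noindent\textbf{Local estimates.}
Put $\bar\tau_i=\tau_1+\dots+\tau_i$ and $\bar Y_i=Y_1+\dots+Y_i=a\bar\tau_i+Z_{\tau_i}$. For $1\le k\le N/r$, let $J_k=[\tau_{r(k-1)},\tau_{rk}]$, and call the $r+1$ times in $J_k$ its \emph{nodes}. Let
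\[
[v]_k=\sum_i\frac{v_i}{\prod_{l\ne i}(\tau_i-\tau_l)}
\]
be the divided difference of order $r$ at these nodes. Under ES we have $[\bar\tau]_k=N/2$, and every $J_k$ is called \emph{admissible}. Under JS and RP, we call $J_k$ admissible if it lies in $[0,2]$, its three gaps satisfy $1/2\le N\Delta_i\le3/2$, and $|[\bar\tau]_k|\ge N^3/40$. In that case $|[\bar\tau]_k|\le CN^3$ as well. For admissible $J_k$, define
\[
T_k=\frac{[\bar Y]_k}{[\bar\tau]_k}=a+b_N\Lambda_k(Z),\qquad \Lambda_k(f)=\frac{[f(\tau_\cdot)]_k}{b_N[\bar\tau]_k}.
\]
In every scheme, $\Lambda_k$ annihilates polynomials of degree less than $r$, and its coefficient at each node has absolute value between $cN^H$ and $CN^H$.

Group the $J_k$ into consecutive disjoint \emph{blocks} of eight. A block is admissible if its eight intervals are. We claim that
\begin{equation}\label{many}
\P(\text{there are at least }cN\text{ admissible blocks})\to1 .
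\end{equation}
This is clear under ES. Otherwise, consider a block in $[1/4,2]$ whose rescaled gaps $N\Delta_i$ lie alternately in $[1/2,3/4]$ and $[5/4,3/2]$. The first divided differences $\tau_i/\Delta_i$ of $\bar\tau$ then rise and fall alternately, by at least $2N/15-O(1)$. Hence
\[
|[\bar\tau]_k|\ge2\cdot\tfrac2{15}\cdot\tfrac49\cdot\tfrac4{15}N^3-O(N^2)\ge N^3/40
\]
for large $N$, and the block is admissible. The alternating pattern has a fixed positive probability. Under JS, it occurs when $N\nu_i$ lies alternately in $[1/8,1/4]$ and $[-1/4,-1/8]$. The patterns of nonadjacent blocks are independent, and with probability tending to one all $\tau_i$ with $i\ge N/2$ lie in $[1/4,2]$. The law of large numbers gives (\ref{many}).

Let $W_N$ be the smallest value of $\max T_k-\min T_k$ over admissible blocks, with $W_N=\infty$ if there are none. Let $\tilde a_N$ be the first $T_k$ in the first block achieving this value.

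\section{Main results}

\begin{thm}\label{range}
Let $1/2<H<1$, and fix one of the schemes ES, JS and RP.
\begin{enumerate}
\item[(i)] There is an estimator $a_N^{\rm lin}$, linear in $Y$, that attains $N^{-\gamma_*}$ for every noise.
\item[(ii)] For every $\gamma\ge\gamma_*$ and $\eta>0$, there is a noise $Z$ with minimax rate $N^{-\gamma}$. It is $H$-self-similar, has stationary ergodic sub-Gaussian increments, and is coupled to a fractional Brownian motion $B$ so that
\[
\|(Z_t-Z_u)-(B_t-B_u)\|_2\le\eta|t-u|^H\qquad\text{for all }t,u.
\]
\item[(iii)] For JS and RP, the noise in (ii) can be chosen to have minimax rate $N^{-1}$ under ES.
\end{enumerate}
In particular, $N^{-\gamma}$ is the minimax rate of some noise if and only if $\gamma\ge\gamma_*$.
\end{thm}

Parts (ii) and (iii) follow from the rates of the family (\ref{noise}). Define
\[
a_N^*=\tilde a_N\quad\text{if }W_N\le N^{-\gamma_*},\qquad a_N^*=a_N^{\rm lin}\quad\text{otherwise}.
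\]
This estimator uses $H$ and the scheme, but not $\beta$, $\varepsilon$ or $\kappa$.

\begin{thm}\label{family}
Let $Z$ be given by (\ref{noise}). If $\beta\ne\beta_*$, the minimax rate is $N^{-\gamma}$ and is attained by $a_N^*$, where
\[
\gamma=\begin{cases}\max(1,\ H+\beta-1)&\text{under ES, provided }\kappa=0,\\ \max(H+\frac12,\ H+\beta)&\text{under JS},\\ \max(2H,\ H+\beta)&\text{under RP}.\end{cases}
\]
If $\kappa>0$, the minimax rate under ES is $N^{-1}$ for every $\beta$, and least squares attains it.
\end{thm}

\begin{rem}
For $\beta<\beta_*$, the proof uses the law of $\sigma_Q$ only through the bound $\P'(\sigma_Q<x)\le x^s$. It therefore applies to $\sigma_Q\equiv1$ and $\kappa=0$, so fractional Brownian motion itself has exponent $\gamma_*$. We do not determine the exact rate at $\beta=\beta_*$, which Theorem \ref{range} does not need. Nor do we determine all the triples of exponents that a single noise can have under the three schemes.
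\end{rem}

The errors of all our estimators have laws that do not depend on $a$, so their bounds are automatically uniform.

\begin{proof}[Proof of Theorem \ref{range}, given Theorem \ref{family}]
We first prove (i). Under ES, take least squares and use (\ref{LS}).

\medskip\noindent\textbf{Jittered sampling case.}
Take the average of the admissible $T_k$, or least squares if there are none. Given the times, the covariance of $\Lambda_k(Z)$ and $\Lambda_l(Z)$ is obtained by applying the two functionals to $-\frac12|t-u|^{2H}$. It is bounded by a constant. Both functionals annihilate affine functions, so by Taylor's formula it is $O((Nd)^{2H-4})$ when $J_k$ and $J_l$ are at distance $d\ge1/N$. Admissible intervals have disjoint interiors and length at least $1/N$, so the covariance matrix has bounded absolute row sums. An average of $n$ of the $T_k$ thus has conditional variance at most $CN^{-2H}/n$. Now apply (\ref{many}).

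\medskip\noindent\textbf{Renewal sampling case.}
Take $Y_i/\tau_i$, where $i$ is the index of the shortest gap with $i>N/2$. Its conditional mean is $a$ and its conditional variance is $\Delta_i^{2H}/\tau_i^2$. Here $\Delta_i=O_P(N^{-2})$ and $\P(\tau_i\ge1/4)\to1$. This proves (i).

\medskip
For (ii), take $\beta=\beta_*+\gamma-\gamma_*$ if $\gamma>\gamma_*$, and $\beta=\beta_*/2$ if $\gamma=\gamma_*$. Take $\varepsilon$ small and $\kappa=0$, and apply Lemma \ref{props} and Theorem \ref{family}. For (iii), take $\kappa$ small and positive instead. Finally, (i) is incompatible with (\ref{lower}) for $\gamma<\gamma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{family}: the lower bound]
Given $\G$, the vector $Y$ is Gaussian with mean $a\tau$ and a covariance $\Sigma$ that does not depend on $a$. Suppose that a $\G$-measurable $I_N$ satisfies
\begin{equation}\label{info}
(v\cdot\tau)^2\le I_N\,v^\top\Sigma v\qquad\text{for all }v\in\R^N .
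\end{equation}
Then $\tau=\Sigma^{1/2}z$ with $|z|^2\le I_N$. Hence the total variation distance between the laws of the data at $a$ and $a+\delta$ is at most $\E\min(1,\delta\sqrt{I_N})$. Take $\delta=3tN^{-\gamma}$. No estimate is within $tN^{-\gamma}$ of both values, so the two error probabilities add up to at least one minus this distance. Thus (\ref{lower}) follows once (\ref{info}) holds with $I_N=O_P(N^{2\gamma})$.

Let $\chi_i$ be the ramp that equals $0$ before $\tau_{i-1}$, equals $1$ after $\tau_i$, and is affine in between. The function $f_N=\sum_i\tau_i\chi_i$ has increment $\tau_i$ over the $i$th gap. By Lemma \ref{props}(c), we may take $I_N=C\En(f_N)$.

Let $0<p\le\min(s,2)$, excluding the case $p=s=2$. By (\ref{tail}), for all $t>0$,
\[
\E'\min(1,t^2/w_Q^2)\le\int_0^1\min\big(1,C(t/\sqrt v)^s\big)\,dv\le Ct^p .
\]
Since $\min(1,\cdot)$ is subadditive, for all $A>0$ and every $f$ determined by the times,
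\begin{equation}\label{besov}
\P'(\En(f)>A^2)\le\E'\min(1,\En(f)/A^2)\le CA^{-p}S_p(f),\qquad S_p(f):=\sum_Q\frac{|c_Q(f)|^p}{|Q|^{Hp}} .
\end{equation}
It is therefore enough to find such a $p$ with $S_p(f_N)=O_P(N^{\gamma p})$.

We first show that, for any times,
\begin{equation}\label{gaps}
S_p(f_N)\le C\tau_N^p\sum_{i=1}^N\Delta_i^{-Hp}.
\end{equation}
The coefficient $c_Q(\chi_i)$ vanishes unless $\tau_{i-1}$ or $\tau_i$ is interior to $Q$, which leaves at most two cells per level. It is bounded by $\min(1,|Q|/\Delta_i)$. Summing over the levels,
\begin{equation}\label{ramp}
S_p(\chi_i)\le C\Delta_i^{-Hp}.
\end{equation}
For $p\le1$, subadditivity gives (\ref{gaps}). For $1<p\le2$, let $n_Q$ be the number of gaps contained in $Q$. At most two other gaps meet the interior of $Q$, so
\[
|c_Q(f_N)|^p\le C\tau_N^p\Big(n_Q^p+\sum_i|c_Q(\chi_i)|^p\Big).
\]
H\"older's inequality gives $n_Q^p\le|Q|^{p-1}\sum\Delta_i^{1-p}$, with the sum over the gaps contained in $Q$. Since $p(1-H)<1$,
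\[
\sum_Q\frac{n_Q^p}{|Q|^{Hp}}\le\sum_i\Delta_i^{1-p}\sum_{Q\supseteq[\tau_{i-1},\tau_i]}|Q|^{p(1-H)-1}\le C\sum_i\Delta_i^{-Hp}.
\]
Together with (\ref{ramp}), this proves (\ref{gaps}). Note that $\tau_N=O_P(1)$.

\medskip\noindent\textbf{Jittered sampling case.}
Here $s\ne2$, and we take $p=\min(s,2)$. We have $\P(N\Delta_i\le x)\le Cx^2$ and $Hp<2$, so $\E(N\Delta_i)^{-Hp}\le C$. By (\ref{gaps}), $S_p(f_N)=O_P(N^{1+Hp})$, and $H+1/p=\gamma$.

\medskip\noindent\textbf{Renewal sampling case.}
If $\beta>H$, take $p=s$. Then $Hp<1$, so again $\E(N\Delta_i)^{-Hp}\le C$ and we obtain the exponent $H+\beta$. If $\beta<H$, take $1/H<p<\min(s,2)$. Outside an event of probability at most $\eta$, all gaps exceed $\eta N^{-2}$. Moreover,
\[
\E\sum_i\Delta_i^{-Hp}\mathbf 1_{\Delta_i>\eta N^{-2}}\le N^2\int_{\eta N^{-2}}^\infty x^{-Hp}\,dx=C_\eta N^{2Hp}.
\]
Thus $S_p(f_N)=O_P(N^{2Hp})$.

\medskip\noindent\textbf{Equal spacing with $\kappa=0$.}
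Now $0\le f_N\le N$, and $f_N$ has slope $i$ on the $i$th gap. Cells with $0$ or $1$ in their interior satisfy $|c_Q(f_N)|\le N\min(1,|Q|)$ and contribute at most $CN^p$ to $S_p(f_N)$. Every other cell with a nonzero coefficient lies in $[0,1]$ and has an observation time in its interior. Level $j$ has at most $C\min(N,1/\rho_j)$ such cells. On each of them the slope varies by at most $N|Q|+1$, so $|c_Q(f_N)|\le|Q|(N|Q|+1)$. If $(2-H)p\ne1$, it follows that
\[
S_p(f_N)\le CN^p+C\!\!\sum_{\rho_j<1/N}\!\!N\rho_j^{(1-H)p}+C\!\!\sum_{1/N\le\rho_j\le3/2}\!\!N^p\rho_j^{(2-H)p-1}\le C\big(N^p+N^{1-(1-H)p}\big).
\]
If $\beta>2-H$, take $p=s$ to obtain the exponent $H+\beta-1$. If $\beta<2-H$, take $1/(2-H)<p<\min(s,2)$ to obtain the exponent $1$.

\medskip\noindent\textbf{Equal spacing with $\kappa>0$.}
We check (\ref{info}) directly. Let $R$ be the smallest cell containing $[0,1]$, and let $\chi$ be the ramp over $[0,1]$. By (\ref{besov}) and (\ref{ramp}), $\En(\chi)<\infty$ almost surely. The polynomial $(Nt^2+t)/2$ has increment $\tau_i$ over the $i$th gap. On $[0,1]$ it equals $A_N\psi_R+A_N'\chi$ plus a constant, where $A_N$ and $A_N'$ are $O_P(N)$. Let $\Lambda$ be any combination of the increments over the gaps. The independent term containing $g_R$ in (\ref{noise}) gives
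\[
\Lambda(\psi_R)^2\le C(\kappa w_R|R|^H)^{-2}\Var(\Lambda(Z)\mid\G),
\]
and Lemma \ref{props}(c) bounds $\Lambda(\chi)^2$. So (\ref{info}) holds with $I_N=O_P(N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{family}: the upper bound]
Under ES with $\kappa>0$, use (\ref{LS}). In the other cases we must show that eight local estimates rarely agree on a wrong value. This is the content of the next lemma, which is proved in Appendix \ref{appB}.

\begin{lem}\label{block}
Assume $\kappa=0$ if the scheme is ES. Fix an admissible block and number its intervals $1,\dots,8$. Put $\zeta_k=\Lambda_k(Z)$ and $V=\max_k\zeta_k-\min_k\zeta_k$.
\begin{enumerate}
\item[(a)] If a cell $R$ contains $J_k$, then $\Var(\zeta_k\mid\G)\le C\sigma_R^2N|R|$.
\item[(b)] If $0<p<\min(s,7)$, then $\P'(V\le x)\le Cx^p$ for all $x>0$.
\item[(c)] If $s<2$, then for $0<x<1$ and $\lambda\ge2$,
\[
\P'(V\le x,\ |\zeta_1|>\lambda x)\le C\big(x^{4s/3}+x^2+\lambda^{-1/2}x^s\big).
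\]
\end{enumerate}
\end{lem}

Suppose first that $\beta<\beta_*$, and choose $1/\beta_*<p<\min(s,7)$. By (b) and a union bound,
\[
\P(W_N\le N^{-\gamma_*})=\P(W_N\le b_NN^{-\beta_*})\le CN^{1-\beta_*p}\to0 .
\]
So $a_N^*=a_N^{\rm lin}$ with probability tending to one, and Theorem \ref{range}(i) applies.

Suppose now that $\beta>\beta_*$, so that $s<2$. The partition $\mathcal P_{L/N}$ has at most $6N/L+1$ endpoints in $[0,2]$. Take the constant $L$ large. On the event in (\ref{many}), at least $cN/2$ admissible blocks then lie inside cells of this partition, and each cell contains at most $L$ of them. We obtain at least $c'N$ distinct cells of length at most $L/N$, each containing an admissible block. These cells are determined by $\D$ and the times. Hence the smallest of their values $\sigma_R$ exceeds $x\in(0,1)$ with conditional probability at most $(1-\varepsilon x^s)^{c'N}$, and it is $O_P(N^{-\beta})$. The minimizing cell is $\G$-measurable, so (a) gives
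\begin{equation}\label{W}
W_N=O_P(b_NN^{-\beta}).
\end{equation}
In particular, $a_N^*=\tilde a_N$ with probability tending to one.

Apply (c) to every admissible block with $x=AN^{-\beta}$. Since $Nx^s=A^s$, while $Nx^{4s/3}$ and $Nx^2$ tend to zero,
\[
\limsup_N\P\big(|\tilde a_N-a|>\lambda Ab_NN^{-\beta}\big)\le\limsup_N\P\big(W_N>Ab_NN^{-\beta}\big)+CA^s\lambda^{-1/2}.
\]
Choose $A$ large using (\ref{W}), and then $\lambda$ large. This gives $\tilde a_N-a=O_P(b_NN^{-\beta})=O_P(N^{-\gamma})$.
\end{proof}

\section{Appendix: Proofs of Lemmas \ref{cells} and \ref{props}}\label{appA}

\begin{proof}[Proof of Lemma \ref{cells}]
A dilation shifts the stationary renewal process, so it preserves the law.

Let $Q^M$ be the largest $Q_n$ of length at most $M$. By the renewal property, the subsequent ratios and sides are independent of the earlier ones, and have the law seen by a uniform point in a free cutting. Thus, given $|Q^M|$, the origin is uniform in $Q^M$, and $Q^M$ is cut freely and independently of this position. In particular $\P(Q^M\not\supseteq[-L,L])\le6L/M$, so the $Q_n$ exhaust $\R$. It also follows that, given $\mathcal P_M$, its members are cut freely and independently.

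Let $F$ be a bounded function of the marked cells contained in $[-L,L]$, and let $F_t$ be its value after translation by $-t$. Let $\Phi(l)$ be the mean of $F$ for the marked free cutting of an interval of length $l$ in which the origin is uniform. Shifting the uniform point of $Q^M$ by $t$ changes its law by at most $3|t|/M$ in total variation. Hence
\[
\E F_t=\E\Phi(|Q^M|)+O\big((L+|t|)/M\big).
\]
Letting $M\to\infty$ gives $\E F_t=\E F$, which is translation invariance.

We use the following form of the renewal theorem \cite{asmussen}: if the spacings have a density and a finite mean, the overshoot converges in total variation to its stationary law. In a free cutting of length $l>M$, let $L_{l,M}$ be the length of the first cell around the origin that has length at most $M$. Then $\Phi(l)=\E\Phi(L_{l,M})+O(L/M)$, and $L_{l,M}$ converges in total variation to $|Q^M|$ as $l\to\infty$. Letting $l\to\infty$ and then $M\to\infty$, we get $\Phi(l)\to\E F$.

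Now take $M>6L$ and condition on $\mathcal P_M$. The variables $F_t$ and $F_u$ are independent when $|t-u|>M+2L$, so $T^{-1}\int_0^TF_t\,dt$ has conditional variance $O(M/T)$. For $Q\in\mathcal P_M$, the conditional mean of $\int_QF_t\,dt$ is $|Q|\Phi(|Q|)+O(L)$. The conditional mean of the time average therefore differs from $\E F$ by at most
\[
\sup_{l\ge M/3}|\Phi(l)-\E F|+O(L/M)+O(M/T).
\]
Let $T\to\infty$ and then $M\to\infty$. The time averages converge to $\E F$ in $L^2$. Such functions $F$ are dense in $L^2$, which proves ergodicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{props}]
We begin with the inequality
\begin{equation}\label{riesz}
\Var\Big(\sum_Qv_Q|Q|^{-H}c_Q(B)\ \Big|\ \D\Big)\ge c\sum_Qv_Q^2
\end{equation}
for finitely supported $(v_Q)$. View $\mu=\sum v_Q|Q|^{-H}c_Q$ as a finitely supported measure of total mass zero, and put $f=\sum v_Q|Q|^H\phi_Q$. Then $\int f\,d\mu=\sum v_Q^2$. By the spectral representation of $B$, the variance in (\ref{riesz}) is a constant times $\int|\hat\mu(\omega)|^2|\omega|^{-2H-1}d\omega$. By Fourier inversion and the Cauchy--Schwarz inequality, it suffices to bound
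\begin{equation}\label{sob}
\int_\R|\hat f(\omega)|^2|\omega|^{2H+1}d\omega=C\int_0^\infty\big(h^{-H-1/2}\|\nabla_h^2f\|_{L^2(\R)}\big)^2\,\frac{dh}h
\end{equation}
by $C\sum v_Q^2$. Here $\nabla_h^2f=f(\cdot+h)-2f+f(\cdot-h)$, and the identity follows from Plancherel's theorem.

Let $f_j$ be the part of $f$ in level $j$, and let $y_j^2$ be the sum of $v_Q^2$ over that level. Disjointness gives $\|f_j\|_{L^2(\R)}\le y_j\rho_j^{H+1/2}$. For $h<\rho_j$ and $Q$ in level $j$, the function $\nabla_h^2\phi_Q$ is bounded by $Ch/\rho_j$ and is supported within distance $h$ of the three corners of $\phi_Q$. These supports have bounded overlap, so $\|\nabla_h^2f_j\|_{L^2(\R)}\le Cy_j\rho_j^{H-1}h^{3/2}$. Consequently
\[
h^{-H-1/2}\|\nabla_h^2f\|_{L^2(\R)}\le C\sum_jy_j\min\big((\rho_j/h)^{H+1/2},(h/\rho_j)^{1-H}\big).
\]
The minimum has a bounded sum over $j$ and a bounded integral against $dh/h$. By Cauchy--Schwarz, (\ref{sob}) is at most $C\sum y_j^2$. This proves (\ref{riesz}).

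In each level, at most two cells contribute to $X_t-X_u$. Given $\G$, the variable $c_Q(B)$ is centered Gaussian with variance at most $|Q|^{2H}$. Since $w_Q\le1$, the conditional $L^q$ norms of the terms add up to at most
\begin{equation}\label{mink}
C\sqrt q\sum_j\rho_j^H\min(1,|t-u|/\rho_j)\le C\sqrt q\,|t-u|^H .
\end{equation}
So the series converges, and Kolmogorov's criterion gives a continuous version. The terms containing $g_Q$ are conditionally independent of $B$. Passing to the limit in (\ref{riesz}) therefore yields
\[
\Var(\Lambda(X)\mid\G)\ge c\sum_Qw_Q^2|Q|^{2H}\Lambda(\phi_Q)^2 .
\]
Applying (\ref{FS}) to a ramp shows that $\phi_Q(1)\ne\phi_Q(0)$ for some $Q$. Hence $\|X_1\|_2>0$, and $Z$ is well defined. Also $\Lambda(f)=\sum c_Q(f)\Lambda(\phi_Q)$ by (\ref{FS}), and Cauchy--Schwarz gives (c).

The increments of $X$ are a function of the marked cells and of the increments of $B$. This function commutes with translations and with $H$-self-similar rescaling. By Lemma \ref{cells}, $Z$ is self-similar with stationary increments. Since $\E Z_1^2=1$, it satisfies (\ref{cov}). The increments of $B$ form a mixing flow, and the product of a mixing flow and an ergodic flow is ergodic. The increments of $Z$ are a factor of this product, so they are ergodic. With (\ref{mink}), this proves (a).

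Finally, subtract the expansion (\ref{FS}) of $B$ from (\ref{noise}). By (\ref{tail}), $\E[(1-w_Q)^2\mid\D]\le C_\beta\varepsilon$. The summation in (\ref{mink}), now conditional on $\D$, gives (b) with $X$ in place of $Z$. In particular $|\|X_1\|_2-1|\le C_{H,\beta}(\sqrt\varepsilon+\kappa)$. The increment of $Z-X$ has $L^2$ norm $|\|X_1\|_2-1|\,|t-u|^H$, and (b) follows.
\end{proof}

\section{Appendix: Proof of Lemma \ref{block}}\label{appB}

\begin{proof}
Let $\mathcal R_k$ be the set of cells with a node of $J_k$ in their interior, and let $\mathcal R=\bigcup_{k\le8}\mathcal R_k$. Each level contains at most $25$ cells of $\mathcal R$.

\medskip\noindent\textbf{Proof of (a).}
If $Q$ strictly contains $R$, then $\phi_Q$ is affine and $\psi_Q$ is quadratic on $J_k$. Since $r=3$ or $\kappa=0$, such a cell contributes nothing to $\zeta_k$. Thus only cells $Q\subseteq R$ in $\mathcal R_k$ contribute. For these, $w_Q\le\sigma_R\sqrt{|R|/|Q|}$ and
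\[
|\Lambda_k(\phi_Q)|+|\Lambda_k(\psi_Q)|\le CN^H\min\big(1,(N|Q|)^{-1}\big).
\]
Since $H>1/2$, the conditional standard deviation of $\zeta_k$ is at most
\[
C\sigma_R|R|^{1/2}N^H\sum_j\rho_j^{H-1/2}\min\big(1,(N\rho_j)^{-1}\big)\le C\sigma_R\sqrt{N|R|}.
\]

\medskip\noindent\textbf{A conditional bound on agreement.}
For $R\in\mathcal R$, put
\[
\theta_R=\min\big((N|R|)^{1-H},(N|R|)^{-1/2}\big),\qquad \ell_R=\sigma_R/\theta_R,\qquad\text{and let}\quad G_k=\sum_{R\in\mathcal R_k}\ell_R^{-2}.
\]
We have $\theta_R\le1$, and $\sum_{R\in\mathcal R}\theta_R^q\le C_q$ for every $q>0$.

Let $h_k$ be the piecewise linear function that equals $1$ at the second node of $J_k$ and vanishes outside the two adjacent gaps. Then $|\Lambda_k(h_k)|\ge cN^H$, and $\Lambda_l(h_k)=0$ for $l\ne k$. The coefficient $c_Q(h_k)$ vanishes unless $Q\in\mathcal R_k$, and it is bounded by $2\min(1,N|Q|)$. Ancestors of cells in $\mathcal R_k$ belong to $\mathcal R_k$, and $w_Q^{-2}\le\sum_{R\supseteq Q}\sigma_R^{-2}|Q|/|R|$. Therefore
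\[
N^{-2H}\En(h_k)\le C\sum_{R\in\mathcal R_k}\frac1{\sigma_R^2N|R|}\sum_{Q\in\mathcal R_k,\ Q\subseteq R}\min(1,N|Q|)^2(N|Q|)^{1-2H}\le CG_k,
\]
because the inner sum is at most $C\min(1,N|R|)^{3-2H}$.

Apply Lemma \ref{props}(c) to $h_k$ and $\Lambda_k-\sum_{l\ne k}v_l\Lambda_l$, and minimize over $(v_l)$. Given $\G$ and any collection of the other $\zeta_l$, the variable $\zeta_k$ is Gaussian with variance at least $c/G_k$. Let $K$ be a proper subset of $\{1,\dots,8\}$, possibly depending on $\G$, and choose $k_0\notin K$. If $V\le x$, every $\zeta_k$ is within $x$ of $\zeta_{k_0}$. Revealing $\zeta_{k_0}$ first and then the variables indexed by $K$ one at a time, we get
\begin{equation}\label{agree}
\P(V\le x\mid\G)\le\prod_{k\in K}\min\big(1,Cx\sqrt{G_k}\big).
\end{equation}

\medskip\noindent\textbf{Proof of (b).}
With $|K|=7$, the right side of (\ref{agree}) is at most $Cx^p\big(\sum_{R\in\mathcal R}\theta_R/\sigma_R\big)^p$. Since $p<s$, we have $\E'\sigma_R^{-p}\le C$. Conclude by Minkowski's inequality if $p\ge1$, and by subadditivity if $p<1$.

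\medskip\noindent\textbf{Proof of (c).}
Put $y=x^{2/3}$, and call $R\in\mathcal R$ \emph{exceptional} if $\sigma_R<y\sqrt{\theta_R}$. The other cells contribute at most $y^{-2}\sum\theta_R\le Cy^{-2}$ to each $G_k$. We distinguish three $\G$-measurable cases.

First, there may be two or more exceptional cells. By independence of the marks, this has $\P'$-probability at most $\big(y^s\sum\theta_R^{s/2}\big)^2\le Cx^{4s/3}$.

Second, there may be no exceptional cell, or a single one that contains no $J_k$. Such a cell meets at most two of the consecutive intervals $J_k$. So six indices satisfy $G_k\le Cy^{-2}$, and (\ref{agree}) gives $\P(V\le x\mid\G)\le C(x/y)^6=Cx^2$.

Third, there may be a single exceptional cell $R$, containing some $J_k$. Then $N|R|\ge1$, so $\ell_R=\sigma_R\sqrt{N|R|}$. The event in (c) forces $|\zeta_k|>\lambda x/2$. By (a) and Markov's inequality, its probability given $\G$ is at most $C\ell_R/(\lambda x)$. On the other hand, every $G_l$ is at most $Cy^{-2}+\ell_R^{-2}$, so (\ref{agree}) bounds the same probability by $C(x/y)^7+C(x/\ell_R)^7$. It is therefore at most
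\[
Cx^2+C\min\big(\ell_R/(\lambda x),(x/\ell_R)^7\big).
\]
An exceptional cell has $\sigma_R<1$, and on that event $\ell_R$ has a density bounded by $s\theta_R^s\ell^{s-1}$. Integrating the last minimum and summing over $R\in\mathcal R$ gives at most
\[
Cx^s\int_0^\infty\min(u/\lambda,u^{-7})\,u^{s-1}\,du\le Cx^s\lambda^{(s-7)/8}\le Cx^s\lambda^{-1/2}.
\]
Adding the three cases proves (c).
\end{proof}

\end{document}
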